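\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On norm retrieval by subspaces and the Hopf fibrations}
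\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A family of subspaces does norm retrieval if the identity is a linear combination of its projections, but the converse is false. We determine how badly it can fail. If $M\geq 2$ subspaces of a real Hilbert space do norm retrieval, then some linear combination of their projections differs from the identity by an operator of rank at most $M-2$. This bound is asymptotically optimal. In dimension at least $2M-3$, it is attained for $M\geq 3$ only when $M=3,4,6$ or $10$, and the extremal families are formed by the orthogonal complements of fibers of the real, complex, quaternionic and octonionic Hopf fibrations. As applications, we list all triples of subspaces that do norm retrieval, and we characterize the quadruples that do so in $\R^N$, $N\geq 5$, and in $\mathbb{C}^N$.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

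Phase retrieval entered frame theory with the work of Balan, Casazza and Edidin \cite{BCE}, and it was extended from vectors to subspaces in \cite{CCPW}. Bahmanpour et al.\ \cite{BCC} then isolated the weaker problem of recovering only the length of a signal. They showed that this is the property which decides whether phase retrieval passes to orthogonal complements.

Unless stated otherwise, $\cH$ is a real Hilbert space of finite or infinite dimension, $\{W_i\}_{i=1}^M$ is a family of closed subspaces of $\cH$, and $P_i$ is the orthogonal projection onto $W_i$. We write $[M]=\{1,\dots,M\}$ and $\cP=\spn\{P_i\}_{i=1}^M$.

\begin{definition}
The family $\{W_i\}_{i=1}^M$ does \emph{norm retrieval} if $\|x\|=\|y\|$ whenever $\|P_ix\|=\|P_iy\|$ for all $i\in[M]$.
\end{definition}

The basic source of examples is a linear identity.

\begin{proposition}[\cite{BCC}]\label{linear}
If $I=\sum_i a_iP_i$, then $\|x\|^2=\sum_ia_i\|P_ix\|^2$, and so $\{W_i\}_{i=1}^M$ does norm retrieval.
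\end{proposition}

The converse is examined in \cite[Section 5]{BCC}. It is false in general, but true in $\R^N$ when $\sum_i\dim W_i=N$. Our starting point is a pair of results in the recent paper of Tran and Huynh \cite{TH}. The first says that the converse holds for two subspaces.

\begin{theorem}[\cite{TH}]\label{two}
A pair $W_1,W_2$ of proper subspaces of $\R^N$ does norm retrieval exactly when $W_2=W_1^\perp$.
\end{theorem}

The second shows that it fails for three subspaces. The example is due to Casazza et al.\ \cite{CGJT}, and the proof in \cite{TH} recovers $\|x\|^2$ by extracting a square root.

\begin{theorem}[\cite{CGJT,TH}]\label{threehyp}
The hyperplanes $e_1^\perp$, $e_2^\perp$, $(e_1-e_2)^\perp$ do norm retrieval in $\R^N$.
\end{theorem}

To place these results in a common setting, we measure the failure of the linear identity by a rank.

\begin{definition}
The \emph{defect} of $\{W_i\}_{i=1}^M$ is
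\[
\delta=\min_{a\in\R^M}\ \rank\Big(I-\sum_{i=1}^Ma_iP_i\Big).
\]
\end{definition}

Thus $\delta$ is the least codimension of a closed subspace on which a reconstruction formula $x=\sum_ia_iP_ix$ holds with fixed coefficients. We prove the following for families of $M\geq2$ subspaces that do norm retrieval.
\begin{enumerate}
\item The defect is at most $M-2$ (Theorem \ref{bound}).
\item For every $M$, it can be at least $M-4\sqrt M$ (Theorem \ref{sharp}).
\item If $M\geq3$, $\dim\cH\geq 2M-3$ and $\delta=M-2$, then $M\in\{3,4,6,10\}$, and the $W_i^\perp$ are lines in a copy of $\R^2$, $\mathbb{C}^2$, $\mathbb{H}^2$ or $\mathbb{O}^2$, respectively. All four cases occur (Theorem \ref{rigid}).
\end{enumerate}
Theorem \ref{two} is the case $M=2$ of (1). The hyperplanes of Theorem \ref{threehyp} form the first of the four extremal configurations in (3).

The closest general results come from operator theory. Norm retrieval in $\R^N$ is equivalent to $x\in\spn\{P_ix\}_{i=1}^M$ for all $x$ (see \cite[Section 3]{TH}), so it makes $I,P_1,\dots,P_M$ locally linearly dependent. The basic lemma on such operators (\cite{BS}, \cite[Lemma 3.1]{SP}) then gives $\delta\leq M$. What is new in (1) is therefore the sharp value, which we obtain from a degree argument. Division algebras also appear in the work of de Seguins Pazzis \cite{SP}, who classified the $n$-dimensional non-reflexive operator spaces attaining the minimal rank bound $2n-2$ of Meshulam and \v{S}emrl \cite{MS}. There every non-zero operator of the space is assumed to have large rank. In (3) nothing is assumed about the ranks in $\cP$, and our proof uses convexity and topology.

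Section 2 contains the upper and lower bounds for the defect. Section 3 classifies the extremal families. In Section 4 we apply these results to three and four subspaces.

\section{The defect of subspaces doing norm retrieval}

It is convenient to work with general quadratic forms. For a self-adjoint operator $A$ we write $A[x]=\langle Ax,x\rangle$.

\begin{definition}
A finite-dimensional space $\cV$ of self-adjoint operators \emph{determines} a self-adjoint operator $F$ if $F[x]=F[y]$ whenever $B[x]=B[y]$ for all $B\in\cV$.
\end{definition}

Norm retrieval says that $\cP$ determines $I$. The definition involves only the quadratic forms, so it passes to their restrictions to a subspace and does not depend on the inner product. The \emph{measurement map} $q$ of $\cV$ takes values in the dual space $\cV^*$ and is given by $q(x)(B)=B[x]$. Since $dq_x(u)(B)=2\langle Bx,u\rangle$, the annihilator of the range of $dq_x$ is $\{B\in\cV:Bx=0\}$, and $\rank dq_x=\dim\cV x$.

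Our first lemma shows that a typical fiber of $q$ lies in the kernel of one operator. Its equality case resembles Yiu's theorem \cite{Y} that the fibers of a quadratic map between spheres are great spheres.

\begin{lemma}\label{fiber}
Suppose that $\cV\neq\{0\}$ determines $F$ on $\R^N$, and that $\cV+\R F$ contains a positive definite operator $G$. Let $\rho=\max_x\dim\cV x$. There is a dense open set of points $x$, which we call \emph{regular points} of $F+\cV$, at which $\dim\cV x=\rho$ and some $A\in F+\cV$ satisfies $Ax=0$. For every such $x$ and $A$ the following hold.
\begin{enumerate}
\item There is a smooth map $y\mapsto A(y)\in F+\cV$, defined near $x$, with $A(x)=A$ and $A(y)y=0$.
\item $\rank A\leq\rho-1$.
\item If $\rank A=\rho-1$, then the fiber of $q$ through $x$ is the ellipsoid
\[
\Sigma=\{y\in\ker A:G[y]=G[x]\}.
\]
In particular, all forms in $\cV+\R F$ are multiples of $G$ on $\ker A$.
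\item If $\rank A=\rho-1\geq1$, then $N\leq2(\rho-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use standard facts on semialgebraic sets \cite[Chapters 2 and 9]{BCR}. The set $R=q(\R^N)$ is semialgebraic of dimension $\rho$, and $F[x]=f(q(x))$ for a semialgebraic function $f$ on $R$. By the semialgebraic Sard theorem, the set $C=\{x:\rank dq_x<\rho\}$ satisfies $\dim q(C)<\rho$. Stratifying $R$, we find a relatively open set $R_0\subset R$, disjoint from $q(C)$, such that $R_0$ is a smooth manifold of dimension $\rho$, $f$ is smooth on $R_0$, and $\dim(R\setminus R_0)<\rho$.

We take $q^{-1}(R_0)$ as the set of regular points. It is open. It is dense because $q$ maps every ball onto a set of dimension $\rho$.

Let $\nu=q(x)\in R_0$. Extend $df_\nu$ to a linear functional on $\cV^*$, that is, to an element $B\in\cV$. Differentiating $F[y]=f(q(y))$ gives $Fy=By$ for every $y\in q^{-1}(\nu)$. For all these $y$, the space $\{B'\in\cV:B'y=0\}$ is the annihilator of the tangent space $T_\nu R_0$. Hence $\{A\in F+\cV:Ay=0\}$ is non-empty and is the same for all $y$ in the fiber. Part (1) follows, because $Ay=0$ is a solvable linear system for $A$ whose rank is constant near $x$.

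The fiber $q^{-1}(\nu)$ is a closed submanifold of dimension $N-\rho$. We have just seen that it lies in $\ker A$, and $\cV$ determines $G$, so it lies in $\Sigma$. Since $\dim\Sigma=N-\rank A-1$, we get (2). In the case of equality the fiber is open and closed in $\Sigma$ and invariant under $y\mapsto-y$, which gives (3).

In the situation of (4), the operators $A(y)$ have rank $\rho-1$ for $y$ near $x$, by (2) and lower semicontinuity of the rank. If $N>2(\rho-1)$, then $\ker A(y)\cap\ker A\neq\{0\}$. By (3), $q(y)$ is then a multiple of $q(x)$ for all $y$ near $x$. This contradicts $\rho\geq2$.
\end{proof}

\begin{lemma}\label{degree}
In the setting of Lemma \ref{fiber}, let $m=\dim\cV\geq2$. Suppose that an operator $A\in F+\cV$ of rank $m-1$ vanishes at a regular point $x$. Then $q$ maps $\R^N$ onto $\cV^*$. In particular, $\cV$ contains no non-zero semidefinite operator.
\end{lemma}

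\begin{proof}
By Lemma \ref{fiber}, $\rho=m$ and the fiber through $x$ is $\Sigma$. Note also that $q(y)=0$ implies $G[y]=G[0]$, and hence $y=0$.

Let $X=\R x\oplus(\ker A)^\perp$, a space of dimension $m$. Fix a Euclidean norm on $\cV^*$ and consider the smooth map
\[
\R y\longmapsto q(y)/|q(y)|
\]
from the projective space of $X$ to the unit sphere of $\cV^*$. Both are closed connected manifolds of dimension $m-1\geq 1$.

Since $X\cap\Sigma=\{\pm x\}$, the point $q(x)/|q(x)|$ has exactly one preimage. The kernel of $dq_x$ is $T_x\Sigma$, which meets $X$ only in $0$. So $dq_x$ maps $X$ isomorphically onto $\cV^*$, and it maps $x$ to $2q(x)$. Therefore $q(x)/|q(x)|$ is a regular value. The map has degree one modulo $2$, and so it is onto \cite[Section 4]{Mi}. By homogeneity $q$ is onto, and so every non-zero form in $\cV$ takes both signs.
\end{proof}

The next lemma takes care of infinite-dimensional spaces. We write $A_X$ for the compression of $A$ to a subspace $X$.

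\begin{lemma}\label{compress}
Let $\cS$ be a finite-dimensional space of bounded self-adjoint operators on $\cH$, and let $d\geq1$. There is a finite-dimensional subspace $X$ such that
\[
\min\{\rank A_X,d\}=\min\{\rank A,d\}\quad\text{for all }A\in\cS.
\]
\end{lemma}

\begin{proof}
Fix $j<d$. The sets $\{A\in\cS:\rank A_X\leq j\}$ are real algebraic, they decrease as $X$ grows, and their intersection is $\{A\in\cS:\rank A\leq j\}$. By the Hilbert basis theorem, finitely many subspaces $X$ already give this intersection. Take the sum of these subspaces over all $j<d$.
\end{proof}

\begin{theorem}\label{bound}
If $M\geq2$ and $\{W_i\}_{i=1}^M$ does norm retrieval in $\cH$, then there are real numbers $a_1,\dots,a_M$ such that
\[
\rank\Big(I-\sum_{i=1}^Ma_iP_i\Big)\leq M-2.
\]
The same holds for any bounded positive operators $P_i$ whose span determines $I$.
\end{theorem}

\begin{proof}
By Lemma \ref{compress}, applied to $\cP+\R I$ with $d=M-1$, it suffices to treat positive operators on $\R^N$. If $\sum_iP_i[x]=0$, then $x$ has the same measurements as $0$, so $x=0$. Thus $\cP$ contains a positive definite operator.

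Let $m=\dim\cP$, and let $A\in I+\cP$ vanish at a regular point. By Lemma \ref{fiber}, $\rank A\leq m-1$. If $m=1$, then $A=0$. If $m\geq2$, then Lemma \ref{degree} excludes $\rank A=m-1$.
\end{proof}

\begin{remark}\label{pointwise}
In finite dimensions the proof gives more: \emph{every} operator in $I+\cP$ that vanishes at a regular point has rank at most $\max\{\dim\cP-2,0\}$.
\end{remark}

Regarding a complex Hilbert space as a real one doubles all ranks, so we obtain the following.

\begin{corollary}\label{complex}
If $M\geq2$ subspaces of a complex Hilbert space do norm retrieval, then $I-\sum_ia_iP_i$ has complex rank at most $M/2-1$ for some real $a_i$. In particular, three complex subspaces do norm retrieval if and only if $I\in\cP$.
\end{corollary}

We now show that Theorem \ref{bound} is asymptotically optimal. The building block is a symmetric version of the classical example of the triangular Toeplitz matrices, whose reflexive closure contains all triangular matrices (cf.\ \cite{DF}).

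Index the coordinates of $\R^n$ by $0,\dots,n-1$. Choose numbers $c_\alpha\in(0,1)$ such that $c_\alpha=c_\beta$ if and only if $\beta\in\{\alpha,n-1-\alpha\}$. Define symmetric matrices $H_0,\dots,H_{n-1}$ and $F$ by
\[
H_j[x]=\sum_{\alpha+\beta=j}x_\alpha x_\beta,\qquad
F[x]=\sum_{\alpha+\beta=n-1}c_\alpha x_\alpha x_\beta .
\]

\begin{lemma}\label{hankel}
The span of $H_0,\dots,H_{n-1}$ determines $F$, and every matrix $F-\sum_ja_jH_j$ has rank at least $n-2$.
\end{lemma}

\begin{proof}
Let $x(t)=\sum_\alpha x_\alpha t^\alpha$, and let $s$ be its order of vanishing at $0$. The numbers $H_j[x]$ are the coefficients of $x(t)^2$ modulo $t^n$. If they all vanish, then $2s\geq n$ and $F[x]=0$. Otherwise they determine $s$, and they determine $(t^{-s}x(t))^2$ modulo $t^{n-2s}$. Hence they determine $(x_s,\dots,x_{n-1-s})$ up to a common sign, and this gives $F[x]$.

After the order of its columns is reversed, $F-\sum_ja_jH_j$ is triangular with diagonal entries $c_\alpha-a_{n-1}$. At most two of these vanish.
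\end{proof}

To turn this example into projections, we write each $H_j$ as a difference of two projections and share the cost of the second one among many copies.

\begin{theorem}\label{sharp}
For every $M\geq2$ there are $M$ subspaces of some $\R^N$ that do norm retrieval and have defect at least $M-4\sqrt M$.
\end{theorem}

\begin{proof}
The claim is trivial for $M\leq16$. For $M>16$, let $n$ be the even integer with $\sqrt M\leq n<\sqrt M+2$, and put $b=\lfloor(M-2)/n\rfloor-1\geq1$.

The eigenvalues of $H_j$ lie in $\{0,\pm1\}$, so $H_j=R_j^+-R_j^-$ with orthogonal projections $R_j^\pm$. The matrix $F$ is an orthogonal sum of blocks $\left(\begin{smallmatrix}0&c\\c&0\end{smallmatrix}\right)$. Such a block is the difference of the projections onto the lines through $(\cos\theta,\pm\sin\theta)$, where $\sin2\theta=c$. So also $F=R^+-R^-$ with orthogonal projections $R^\pm$. Let
\[
\R^N=(\R^n)^b\oplus D_0\oplus\dots\oplus D_{n-1}\oplus D\oplus D',
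\]
where each of the last $n+2$ summands has dimension $bn$. Define block diagonal projections as follows.
\begin{itemize}
\item For $0\leq j<n$ and $0\leq l\leq b$, $P_{jl}$ is $R_j^+$ on the $l$-th copy of $\R^n$ and $R_j^-$ on the other copies (on all copies if $l=0$). It is the identity on $D_j$ and zero on the remaining summands.
\item $P$ is $I-R^+$ on every copy, zero on $D$, and the identity on the remaining summands.
\item $P'$ is $R^-$ on every copy, the identity on $D$, and zero on the remaining summands.
\end{itemize}
These are $n(b+1)+2\leq M$ projections, and we repeat one of them to reach $M$. For $l\geq1$, the difference $P_{jl}-P_{j0}$ is $H_j$ on the $l$-th copy and zero elsewhere. The operator $I-P-P'$ is $F$ on every copy and zero elsewhere. By Lemma \ref{hankel}, the family does norm retrieval.

Let $A=I-aP-a'P'-\sum a_{jl}P_{jl}$. On $D'$, $D$ and $D_j$ it acts as the scalars $1-a$, $1-a'$ and $1-a-\sum_la_{jl}$. If one of these is non-zero, then $\rank A\geq bn$. Otherwise $A$ acts on the $l$-th copy as $F-\sum_ja_{jl}H_j$. In both cases $\rank A\geq b(n-2)$. Finally, $bn\geq M-1-2n$ and $n+M/n\leq2\sqrt M+1$, so
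\[
\delta\geq(M-1-2n)\Big(1-\frac2n\Big)\geq M+3-2\Big(n+\frac Mn\Big)\geq M-4\sqrt M.\qedhere
\]
\end{proof}

\begin{remark}
For positive operators, the bound in Theorem \ref{bound} is within one of the optimum for every $M\geq3$. Take $n=M-1$, extend $F$ and the $H_j$ by zero to $\R^{2n}$, and use the operators $I-F$ and $I-F+\epsilon H_j$ with small $\epsilon>0$. By Lemma \ref{hankel}, their span determines $I$, and the least rank is at least $M-3$.
\end{remark}

\section{Subspaces of maximal defect}

In this section we find the families for which Theorem \ref{bound} is an equality. Let $\mathbb{A}$ be one of the normed algebras $\R,\mathbb{C},\mathbb{H},\mathbb{O}$, and let $r\in\{1,2,4,8\}$ be its real dimension. For $p=(t,a)\in\R\oplus\mathbb{A}$, define an operator on $\mathbb{A}^2$ by
\[
J(p)(u,v)=(tu+av,\ \bar au-tv).
\]
It is self-adjoint and traceless, and $J(p)^2=|p|^2I$. Moreover, $J(p)[x]=\langle p,h(x)\rangle$, where
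\[
h(u,v)=(|u|^2-|v|^2,\ 2u\bar v)
\]
is the Hopf map, which satisfies $|h(x)|=\|x\|^2$. For $|p|=1$, let $L(p)$ be the $r$-dimensional space of fixed vectors of $J(p)$. These spaces are the lines of $\mathbb{A}^2$, and their unit spheres are the fibers of $h:S^{2r-1}\to S^r$.

\begin{definition}
Let $E$ be a proper subspace of $\cH$, identified isometrically with $\mathbb{A}^2$, and let $p_1,\dots,p_{r+2}$ be affinely independent unit vectors in $\R\oplus\mathbb{A}$. The orthogonal complements $W_i=L(p_i)^\perp$, taken in $\cH$, form a \emph{Hopf family} over $\mathbb{A}$.
\end{definition}

A Hopf family over $\R$ consists of three distinct hyperplanes with coplanar normals, as in Theorem \ref{threehyp}.

\begin{proposition}\label{hopf}
A Hopf family does norm retrieval, and its defect is $\min\{r,\dim E^\perp\}$.
\end{proposition}

\begin{proof}
Let $\eta$ be the value of $h$ at the projection of $x$ onto $E$. Then
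\[
\|x\|^2=\|P_ix\|^2+\tfrac12\big(|\eta|+\langle p_i,\eta\rangle\big),\qquad i\in[r+2].
\]
The differences of the measurements give the numbers $\langle p_i-p_1,\eta\rangle$. These determine $\eta$, and hence $\|x\|$.

Put $s=\sum_ia_i$ and $p=\sum_ia_ip_i$. By affine independence, $(s,p)$ can be prescribed freely. The operator $I-\sum_ia_iP_i$ acts as $1-s$ on $E^\perp$ and as $(1-s/2)I+J(p)/2$ on $E$. For $s=1$ its least rank is $r$, attained when $|p|=1$. For $s\neq1$ its least rank is $\dim E^\perp$, attained at $(s,p)=(2,0)$.
\end{proof}

The converse requires three lemmas. The first confines the complements $W_i^\perp$ to a proper finite-dimensional subspace. For a family $\{W_i\}_{i=1}^M$ we now write
\[
Q_i=I-P_i,\qquad \cQ=\spn\{Q_i\},\qquad \cQ_0=\spn\{Q_i-Q_j\},\qquad E=\sum_iW_i^\perp .
\]
Note that $Q_1+\cQ_0\subset I+\cP$. The second alternative in the hypothesis below is needed only in Section 4.

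\begin{lemma}\label{core}
Let $r\geq1$, $M=r+2$ and $\dim\cH>2r$, and let $\{W_i\}_{i=1}^M$ do norm retrieval. Suppose that either
\begin{itemize}
\item[(a)] $\delta=r$, or
\item[(b)] $\dim\cH<\infty$ and an operator of rank $r$ in $I+\cP$ vanishes at a regular point.
\end{itemize}
Then $E$ is a proper finite-dimensional subspace and the $Q_i$ are linearly independent. On $E$, the space $\cQ_0$ determines every element of $\cQ$, and an operator of rank $r$ in $Q_1+\cQ_0$ vanishes at a regular point of $Q_1+\cQ_0$. Moreover, $\cQ_0$ contains no non-zero semidefinite operator.
\end{lemma}

\begin{proof}
Let $\cS=\cP+\R I$. We claim that there is a unit vector $z$ such that
\begin{equation}\label{lowrank}
A\in\cS\ \text{ and }\ A[z]=0\quad\Longrightarrow\quad\rank A\leq2r .
\end{equation}
We prove this under (b), using only that the $P_i$ are positive operators. This covers (a) as well: apply Lemma \ref{compress} to $\cS$ with $d=2r+1$, and note that the compressions act on a space of dimension greater than $2r$ and satisfy (b), by Remark \ref{pointwise}.

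By Remark \ref{pointwise} and Lemma \ref{fiber}(1), $\dim\cP=r+2$, and there is a smooth map $y\mapsto A(y)\in I+\cP$ on a non-empty open set $\Omega$ of regular points with $A(y)y=0$ and $\rank A(y)=r$. Parts (2) and (4) of Lemma \ref{fiber} exclude $\rho\leq r+1$, so $\rho=r+2$. Thus $B\mapsto By$ is injective on $\cP$, and $A(y)$ is the only element of $I+\cP$ that vanishes at $y$. In particular $I\notin\cP$, so $\dim\cS=r+3$.

Put $K(y)=\ker A(y)$. Differentiating $A(y)y=0$ gives
\[
dA_y(u)\,y=-A(y)u .
\]
Hence the linear map $dA_y$, which takes values in $\cP$, has kernel $K(y)$ and rank $r$. Let $\cT(y)\subset\cS$ be the span of its range and $A(y)$, so that $\dim\cT(y)=r+1$.

Every form in $\cT(y)$ vanishes on $K(y)$. Indeed, $A(\cdot)$ has constant rank, so each $v\in K(y)$ extends locally to a smooth section $v(\cdot)$ of $K(\cdot)$. Differentiating $A(\cdot)v(\cdot)=0$ and pairing with $v$ gives $dA_y(u)[v]=0$.

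Let $\Phi$ be the measurement map of $\cS$, and let $\Lambda(y)\subset\cS^*$ be the annihilator of $\cT(y)$. It is a two-dimensional space containing $\Phi(K(y))$, and in particular $\Phi(y)$. These planes have three properties.
\begin{itemize}
\item Any two of them meet non-trivially. Indeed, $K(y)\cap K(y')\neq\{0\}$ because the dimension exceeds $2r$, and $\Phi$ vanishes only at $0$.
\item They span $\cS^*$, since no non-zero form vanishes on $\Omega$.
\item There are infinitely many of them, since $d\Phi$ has rank at least $3$ on $\Omega$.
\end{itemize}
Take two distinct planes $\Lambda(y),\Lambda(y')$ and a unit vector $z\in K(y)\cap K(y')$. The two planes meet in the line $\ell=\R\Phi(z)$ and span a three-dimensional space $U$. A plane of the family that does not contain $\ell$ meets them in different lines, and so lies in $U$. As $\dim\cS^*\geq4$, some plane of the family is not contained in $U$, and it then meets $U$ exactly in $\ell$. Every plane of the family inside $U$ meets this one. Thus all the planes contain $\ell$.

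It follows that the spaces $\cT(y)$ are infinitely many hyperplanes of
\[
\cQ'=\{A\in\cS:A[z]=0\}.
\]
A form that vanishes on a subspace of codimension $r$ has rank at most $2r$. So every minor of order $2r+1$ vanishes on infinitely many hyperplanes of $\cQ'$, and hence on all of $\cQ'$. This proves \eqref{lowrank}.

We return to $\cH$ and use that the $P_i$ are projections. Let $\epsilon_i=P_i[z]$. By \eqref{lowrank}, $P_i-\epsilon_iI$ is not injective, so $\epsilon_i\in\{0,1\}$ and $P_iz=\epsilon_iz$. Put $Q_i'=P_i$ if $\epsilon_i=0$ and $Q_i'=I-P_i$ if $\epsilon_i=1$. These projections have finite rank and form a basis of $\cQ'$. The sum $E'$ of their ranges is orthogonal to $z$, and $\sum_iQ_i'$ is positive definite on $E'$. By norm retrieval, $\epsilon_j=1$ for some $j$. With $\cQ_0'=\cQ'\cap\cP$ we therefore have
\[
\cP=\cQ_0'\oplus\R P_j,\qquad \dim\cQ_0'=r+1,\qquad (I+\cP)\cap\cQ'=Q_j'+\cQ_0' .
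\]

Suppose that all forms in $\cQ_0'$ agree at two points $x,y\in E'$. Choose real $s,t$ with $P_j[x]+s^2=P_j[y]+t^2$. Then all forms in $\cP$, and hence in $\cS$, agree at $x+sz$ and $y+tz$. So all forms in $\cQ'$ agree at $x$ and $y$. That is, $\cQ_0'$ determines every element of $\cQ'$ on $E'$.

Next, an operator of rank $r$ in $Q_j'+\cQ_0'$ vanishes at a regular point of $Q_j'+\cQ_0'$ in $E'$. Under (a), this follows from Lemma \ref{fiber}(2), because all ranks in this affine space are at least $r$. Under (b), take $A(y)$ for some $y\in\Omega$ whose projection onto $E'$ is regular.

By Lemma \ref{degree}, $\cQ_0'$ contains no non-zero semidefinite operator. Since $\epsilon_i=0$ would give $P_i\in\cQ_0'$, all $\epsilon_i$ equal $1$. So the primed objects coincide with the unprimed ones.
\end{proof}

The second lemma produces a fibration by great spheres.

\begin{lemma}\label{fibration}
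Let $r\geq1$, and let $\cV$ be an $(r+1)$-dimensional space that determines $I$ on $\R^n$. Suppose that every operator in $I+\cV$ has rank at least $r$. Then $n=2r$, and every non-zero $B\in\cV$ has exactly two eigenvalues, each of multiplicity $r$.
\end{lemma}

\begin{proof}
Put $k=n-r$. By Lemma \ref{fiber}, every regular point lies in a $k$-dimensional subspace on whose unit sphere $q$ is constant. Since the Grassmannian is compact, the same is true of every point.

Let $S$ be the unit sphere of $\R^n$ and $Y=q(S)$. By Lemma \ref{degree}, $q$ is onto. As $q(x)$ determines $\|x\|$, the set $Y$ avoids $0$ and meets each ray from $0$ exactly once. In particular, $0$ is an interior point of $\conv Y$.

Let $0\neq B\in\cV$. Its largest eigenvalue is $\lambda=\max_{\nu\in Y}\nu(B)>0$. Let $K_B$ be the corresponding eigenspace. Since $I-B/\lambda$ has rank at least $r$, we have $\dim K_B\leq k$. On the other hand, a unit vector of $K_B$ lies in a $k$-dimensional subspace as above, and this subspace is contained in $K_B$ because $B[\cdot]=\lambda$ on its unit sphere. Hence $\dim K_B=k$, and $q$ is constant on $S\cap K_B$.

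So every supporting hyperplane of $\conv Y$ meets $Y$ in a single point, and therefore meets $\conv Y$ in that point only. Thus the boundary of $\conv Y$ is contained in $Y$. Both sets meet each ray once, so they are equal. We conclude that $Y$ is homeomorphic to $S^r$, and that the fiber of $q:S\to Y$ over any $\nu$ is the unit sphere of a $k$-dimensional subspace $K(\nu)$.

If $\nu_j\to\nu$, every limit point of $K(\nu_j)$ is contained in $K(\nu)$ and so equals it. Hence the spaces $K(\nu)$ form a vector bundle over $Y$, and its sphere bundle is homeomorphic to $S$. Now remove one fiber. Since $Y\setminus\{\nu\}$ is contractible, $S\setminus K(\nu)$ is homotopy equivalent to $S^{k-1}$. It also deformation retracts onto the unit sphere $S^{r-1}$ of $K(\nu)^\perp$. Therefore $k=r$, and $\R^n=K_B\oplus K_{-B}$.
\end{proof}

The identity of $E$ is not yet known to lie in $\cQ$, so we must first apply Lemma \ref{fibration} with an auxiliary inner product. The third lemma recovers the original one.

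\begin{lemma}\label{metric}
In the setting of Lemma \ref{core}, suppose that every operator in $Q_1+\cQ_0$ has rank at least $r$. Then $r\in\{1,2,4,8\}$ and $\{W_i\}_{i=1}^M$ is a Hopf family.
\end{lemma}

\begin{proof}
We work on $E$. Let $G\in\cQ$ be positive definite, for instance $G=\sum_iQ_i$. Then $G\notin\cQ_0$, so $G+\cQ_0$ is a non-zero multiple of $Q_1+\cQ_0$. Apply Lemma \ref{fibration} to $\cQ_0$ with the inner product defined by $G$. We get $\dim E=2r$, and:
\begin{itemize}
\item[$(*)$] in coordinates in which $G$ is the identity matrix, every matrix in $\cQ$ is either scalar or has two eigenvalues of multiplicity $r$.
\end{itemize}
In such coordinates the traceless elements of $\cQ$ have scalar squares. By polarization, two of them anticommute whenever they are orthogonal for the trace inner product. Consequently, if $\cQ$ contains $\diag(I_r,0)$, then
\begin{equation}\label{block}
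\cQ=\left\{\begin{pmatrix}\alpha I_r&C\\ C^T&\beta I_r\end{pmatrix}:\ \alpha,\beta\in\R,\ C\in\cC\right\},
\end{equation}
where $\cC$ is an $r$-dimensional space of multiples of orthogonal matrices. For $v\neq0$, the map $C\mapsto Cv$ is then an isomorphism of $\cC$ onto $\R^r$.

By $(*)$, non-zero elements of $\cQ$ have rank $r$ or $2r$. The differences $Q_i-Q_j$, $i\neq j$, are indefinite, so no $Q_i$ is the identity $I_E$. Hence the $Q_i$ have rank $r$. Their ranges are distinct, so $Q_1+Q_2$ is positive definite.

We claim that $I_E\in\cQ$. Choose coordinates on $E$ in which the forms $Q_1$ and $Q_2$ have the matrices $\diag(I_r,0)$ and $\diag(0,I_r)$, and identify forms with their matrices. Then $(*)$ and \eqref{block} hold with $G=Q_1+Q_2$. Let $\Gamma$ be the matrix of the original inner product. The fact that $Q_i$ is a projection for that inner product reads
\[
Q_i\Gamma^{-1}Q_i=Q_i .
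\]
By $(*)$, $Q_i$ is a positive multiple of $I+J_i$ for a traceless involution $J_i\in\cQ$. Every $A\in\cQ$ is a combination of $I$, $J_i$ and a matrix anticommuting with $J_i$, so $Q_iAQ_i\in\R Q_i$.

Let $D$ be the component of $\Gamma^{-1}$ that is trace-orthogonal to $\cQ$. Then $Q_iDQ_i\in\R Q_i$, and its trace is $\tr(DQ_i^2)=0$. Thus $Q_iDQ_i=0$ for all $i$. For $i=1,2$ this says that the diagonal blocks of $D$ vanish. Let $D_1$ be its upper right block.

For $i\geq3$, let $\alpha_i,\beta_i,C_i$ be the parameters of $Q_i$ in \eqref{block}. The matrices $C_3,\dots,C_{r+2}$ form a basis of $\cC$, and $\beta_i>0$ because $Q_i$ is positive semidefinite and $C_i\neq0$. The form $D$ vanishes at $Q_i(0,v)=(C_iv,\beta_iv)$, so $\langle D_1v,C_iv\rangle=0$. For $v\neq0$ the vectors $C_iv$ span $\R^r$, and hence $D=0$. So $\Gamma^{-1}\in\cQ$. By $(*)$, $\Gamma$ is a linear combination of $I$ and $\Gamma^{-1}$, which proves the claim.

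We may now take $G=I_E$, so that \eqref{block} holds in suitable orthonormal coordinates for the original inner product. After an orthogonal change of the last $r$ coordinates, $I_r\in\cC$. Fix a unit vector $e\in\R^r$. For $a\in\R^r$, let $C_a$ be the element of $\cC$ with $C_ae=a$, and define $av=C_av$. This product is bilinear, has the unit $e$, and satisfies $|av|=|a||v|$. By the theorem of Hurwitz \cite{Hu}, such an algebra is isometrically isomorphic to $\R$, $\mathbb{C}$, $\mathbb{H}$ or $\mathbb{O}$.

The traceless elements of $\cQ$ are now exactly the operators $J(p)$. So $Q_i=(I_E+J(p_i))/2$ with $|p_i|=1$. Since the $Q_i$ are linearly independent, the $p_i$ are affinely independent.
\end{proof}

\begin{theorem}\label{rigid}
Let $M\geq3$ and $\dim\cH\geq2M-3$. The following are equivalent.
\begin{enumerate}
\item $\{W_i\}_{i=1}^M$ does norm retrieval and has defect $M-2$.
\item $M\in\{3,4,6,10\}$, $\{W_i\}_{i=1}^M$ is a Hopf family, and $\dim\cH\geq3M-6$.
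\end{enumerate}
In particular, every other family of $M$ subspaces doing norm retrieval in $\cH$ has defect at most $M-3$.
\end{theorem}

\begin{proof}
Put $r=M-2$. If (1) holds, then Lemmas \ref{core} and \ref{metric} apply, because $Q_1+\cQ_0\subset I+\cP$. So the family is a Hopf family. By Proposition \ref{hopf}, a Hopf family satisfies (1) exactly when $\dim\cH\geq3r$.
\end{proof}

\begin{remark}
Theorem \ref{rigid} does not cover $\dim\cH\leq2M-4$, and we do not know whether subspaces can attain the defect $M-2$ in that range. In an infinite-dimensional space, the largest defect for $M\notin\{2,3,4,6,10\}$ lies between $M-4\sqrt M$ and $M-3$ (enlarge $D'$ in the proof of Theorem \ref{sharp}). We have not determined it exactly.
\end{remark}

\section{Norm retrieval by three and four subspaces}

We first give the analogue of Theorem \ref{two} for three subspaces. All direct sums in the statement are orthogonal.

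\begin{theorem}\label{three}
Three proper closed subspaces of $\cH$ do norm retrieval if and only if, after renumbering, one of the following holds.
\begin{enumerate}
\item $\cH=W_1\oplus W_2$.
\item $\cH=W_1\oplus W_2\oplus W_3$.
\item $\cH=W_1^\perp\oplus W_2^\perp\oplus W_3^\perp$.
\item $\cH=W_1^\perp\oplus W_2^\perp\oplus W_3$.
\item Up to an isometry, $\cH=\R^2\otimes L$ and $W_i=\ell_i\otimes L$, where $L$ is a Hilbert space and $\ell_1,\ell_2,\ell_3$ are distinct lines.
\item The $W_i$ are distinct hyperplanes whose intersection has codimension two.
\end{enumerate}
\end{theorem}

\begin{proof}
In cases (1)--(5) we have $I\in\cP$. Case (6) is a Hopf family if $\dim\cH\geq3$, and is contained in (5) otherwise. So each condition is sufficient.

Suppose that the family does norm retrieval and $I\notin\cP$. By Theorem \ref{bound}, $\delta=1$ and $\dim\cP=3$. This forces $\dim\cH\geq3$, and Theorem \ref{rigid} gives (6).

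Now let $I=\sum_ia_iP_i$. If, say, $a_3=0$, then testing on $W_1^\perp$ and $W_2^\perp$ gives $a_1=a_2=1$, which is (1). So assume that all $a_i$ are non-zero. The involutions $J_i=2P_i-I$ satisfy $a_1J_1+a_2J_2=cI-a_3J_3$ for a scalar $c$. Squaring shows that
\[
a_1a_2(J_1J_2+J_2J_1)+2ca_3J_3\in\R I .
\]
The operator $J_1J_2+J_2J_1$ commutes with $J_1$ and $J_2$. If $c\neq0$, then so does $J_3$, and the linear relation shows that all the $J_i$ commute.

If $c=0$, then $J_1J_2+J_2J_1=2\gamma I$ for a scalar $\gamma$. The operator $J'=J_2-\gamma J_1$ anticommutes with $J_1$ and has scalar square. If $J'=0$, the $J_i$ again commute. Otherwise a multiple of $J'$ exchanges the two eigenspaces of $J_1$ isometrically. This identifies $\cH$ with $\R^2\otimes L$ so that each $J_i$ is a reflection of the first factor. The three reflections are pairwise linearly independent, so (5) holds.

It remains to treat commuting projections. Their joint spectrum is a set of vertices of the cube $\{0,1\}^3$ in the plane $\langle a,\cdot\rangle=1$. By extending a maximal linearly independent subset of it, we may replace this plane by one through three linearly independent vertices. Up to a permutation, the possible coefficient vectors are then
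\[
(1,0,0),\quad(1,1,0),\quad(1,1,1),\quad(\tfrac12,\tfrac12,\tfrac12),\quad(1,1,-1).
\]
The first is excluded because $W_1$ is proper. The others give (1)--(4), since projections that sum to $I$ are mutually orthogonal.
\end{proof}

For four subspaces, the only non-linear mechanisms are the real and the complex Hopf maps. For a plane $U$, let $\Sym(U)$ be the space of self-adjoint operators with range in $U$.

\begin{theorem}\label{four}
Let $N\geq5$. Four subspaces of $\R^N$ do norm retrieval if and only if one of the following holds.
\begin{enumerate}
\item $I\in\cP$.
\item There is a plane $U$ such that $I\in\cP+\Sym(U)$, and $\cP\cap\Sym(U)$ is a two-dimensional space whose non-zero elements are indefinite.
\item They form a Hopf family over $\mathbb{C}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (1) and (3) are sufficient by Propositions \ref{linear} and \ref{hopf}. In (2), the trace-orthogonal complement of $\cP\cap\Sym(U)$ in $\Sym(U)$ is spanned by an operator $Z$ that is definite on $U$. If $x,y$ have the same measurements, then their projections $x_U,y_U$ onto $U$ satisfy $x_Ux_U^T-y_Uy_U^T\in\R Z$. This difference cannot be definite on $U$, so it is zero. Hence all forms in $\cP+\Sym(U)$ agree at $x$ and $y$, and $\|x\|=\|y\|$.

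Conversely, suppose that the family does norm retrieval and $I\notin\cP$. By Remark \ref{pointwise}, an operator in $I+\cP$ that vanishes at a regular point has rank $1$ or $2$.

\smallskip
\emph{Case 1: rank $2$ occurs.} Lemma \ref{core} applies with $r=2$. On $E$, let $A\in Q_1+\cQ_0$ have rank $2$ and vanish at a regular point $x$. By Lemma \ref{fiber}, $\dim\cQ_0x=3$ and $3\leq\dim E\leq4$. In particular, the only elements of $\cQ$ that vanish at $x$ are the multiples of $A$.

Suppose that $\dim E=4$. By Lemma \ref{fiber}, each $y$ near $x$ lies in a plane on which all forms in $\cQ$ are multiples of a definite form. A form of rank one in $\cQ$ would vanish on all these planes, and so on an open set. Hence there is no such form, and Lemma \ref{metric} gives (3).

We show that $\dim E=3$ is impossible. Take orthogonal complements for the trace inner product on symmetric $3\times3$ matrices, so that $\cQ^\perp$ is a plane in the three-dimensional space $\cQ_0^\perp$. A matrix with middle eigenvalue zero has the form $uu^T-vv^T$. If it lies in $\cQ_0^\perp$, then it lies in $\cQ^\perp$, because $\cQ_0$ determines $\cQ$. The middle eigenvalue is an odd continuous function. It therefore has opposite signs on the two sides of $\cQ^\perp$ and vanishes on $\cQ^\perp$. As $\cQ$ contains a definite matrix, every non-zero element of $\cQ^\perp$ is indefinite of rank two.

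Choose a basis $f_1,f_2,f_3$ of $E$ such that $\cQ^\perp$ is spanned by $Z_1=f_1f_2^T+f_2f_1^T$ and $Z_2=\sum z_{\alpha\beta}f_\alpha f_\beta^T$, with $z_{12}=0$. The identity $\det(tZ_1+Z_2)=0$ gives
\[
z_{33}=0,\qquad z_{13}z_{23}=0,\qquad z_{11}z_{23}^2+z_{22}z_{13}^2=0 .
\]
By symmetry we may assume $z_{23}=0$, and then $z_{22}=0$ or $z_{13}=0$. If $z_{22}=0$, then $\varphi\varphi^T\in\cQ$ for all $\varphi\perp f_1$. Taking a non-zero $\varphi$ orthogonal to $x$ as well contradicts $\rank A=2$.

If $z_{13}=0$, then the restrictions of the forms in $\cQ$ to $U=\spn\{f_1,f_2\}$ are multiples of one definite form. At most one $Q_i$ vanishes on $U$. The others have rank two, since no $Q_i$ equals $I_E$. Write them as $I_E-n_in_i^T$ with unit vectors $n_i$. Their compressions to $U$ are proportional and have largest eigenvalue $1$, so they are equal. Hence the projections of the $n_i$ onto $U$ agree up to sign, which leaves at most two lines $\R n_i$. This accounts for at most three of the four distinct projections $Q_i$, a contradiction.

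\smallskip
\emph{Case 2: only rank $1$ occurs.} Let $\cS=\cP+\R I$, so that $\dim\cS\leq5$. Consider the vectors $\varphi$ for which $\varphi\varphi^T$ or $-\varphi\varphi^T$ lies in $I+\cP$. Every regular point is orthogonal to one of them, so they have infinitely many directions. Let $\cS_1\subset\cS$ be the span of the operators $\varphi\varphi^T$.

If $\varphi_1,\dots,\varphi_k$ are linearly independent, then the only rank one operators in $\spn\{\varphi_j\varphi_j^T\}$ are multiples of the $\varphi_j\varphi_j^T$. Hence our vectors span a space of dimension less than $\dim\cS_1\leq5\leq N$. So $I\notin\cS_1$ and $\dim\cS_1\leq4$.

Take five of the vectors with distinct directions. If no three were coplanar, then for each of them a product of two linear forms would vanish at the other four but not at it. This would give $\dim\cS_1\geq5$. So three of them lie in a plane $U$. It follows that $\Sym(U)\subset\cS$ and $I\in\cP+\Sym(U)$.

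Let $w$ be the linear functional on $\cS$ with kernel $\cP$ and $w(I)=1$. On $\Sym(U)$ it is given by $A\mapsto\tr(AZ)$ for some $Z\in\Sym(U)$. If $Z$ is definite on $U$, then (2) holds. Suppose that it is not. Then there are $u,v\in U$ with $w(A)=\langle Au,v\rangle$ for all $A\in\Sym(U)$. We will find $s,t\in U^\perp$ such that
\begin{equation}\label{extend}
w(A)=\langle A(u+s),v+t\rangle\quad\text{for all }A\in\cS .
\end{equation}
The vectors $(u+s)\pm(v+t)$ then have the same measurements and different norms, which is the required contradiction.

Equation \eqref{extend} holds automatically on $\Sym(U)$. If $\cS=\Sym(U)+\R I$, we only need $\langle s,t\rangle=1-\langle u,v\rangle$, which can be arranged. Otherwise $\cS=\Sym(U)+\R I+\R P_i$ for some $P_i\notin\Sym(U)+\R I$.

The compression $T$ of $P_i$ to $U^\perp$ is not scalar. Indeed, suppose that $T=\epsilon I$. Since $\dim U^\perp>\dim U$, some non-zero $s\in U^\perp$ has $P_is\in U^\perp$, and so $\epsilon\in\{0,1\}$. Then $P_i-\epsilon I$ is semidefinite and its form vanishes on $U^\perp$. So it lies in $\Sym(U)$, contrary to the choice of $P_i$.

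Choose $s\in U^\perp$ with $Ts\notin\R s$. After replacing $s$ by $-s$ if necessary, the projection of $P_i(u+s)$ onto $U^\perp$ is linearly independent of $s$. The equations \eqref{extend} for $A=I$ and $A=P_i$ can then be solved for $t$.
\end{proof}

\begin{example}
Let $\R^N=U\oplus V\oplus V'$ be an orthogonal sum with $\dim U=2$ and $V,V'\neq\{0\}$, and let $\ell_1,\ell_2,\ell_3$ be distinct lines in $U$. The subspaces $\ell_1\oplus V$, $\ell_2\oplus V$, $\ell_3\oplus V$ and $V'$ satisfy condition (2) of Theorem \ref{four}, but not condition (1). By Theorem \ref{three}, no three of them do norm retrieval.
\end{example}

In the complex case the second alternative disappears.

\begin{corollary}
Four subspaces of $\mathbb{C}^N$ do norm retrieval if and only if either $I\in\cP$, or they are hyperplanes $\varphi_i^\perp$ such that the $\varphi_i$ span a two-dimensional space and the operators $\varphi_i\varphi_i^*$ are linearly independent.
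\end{corollary}

\begin{proof}
The hyperplanes described form a Hopf family over $\mathbb{C}$ if $N\geq3$, and satisfy $I\in\cP$ if $N=2$. So both conditions are sufficient.

Conversely, suppose that the family does norm retrieval and $I\notin\cP$. By Corollary \ref{complex}, $\dim\cP=4$, which forces $N\geq3$. Apply Theorem \ref{four} in $\R^{2N}$. Its condition (2) cannot hold, since an indefinite Hermitian operator has real rank at least four. So (3) holds. The spaces $W_i^\perp$ and their sum $E$ are complex subspaces of real dimensions $2$ and $4$, and the projections $Q_i$ are linearly independent.
\end{proof}

\end{document}
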